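\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\unit}{\mathbf{e}}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\title{Data rate limitations for causal stabilization of linear systems\\
with time-varying parametric uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stabilization over a finite-rate channel of an autoregressive plant
whose coefficients vary arbitrarily in time within known intervals. Okano and
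Ishii gave a necessary data rate for a structured class of schemes, tight for
scalar plants. We allow every causal encoder and controller and, under a
nondegeneracy condition, determine the minimum fixed data rate up to an additive
constant. The formula involves an integer $d$ computed from the plant, and the
constant depends only on the order, $d$, and the nondegeneracy margin. As the
total uncertainty $E$ rises to its critical value $1$ in fixed proportions, the
rate is $\frac1d\log\ln\frac1{1-E}+O(1)$ for almost every unstable nominal plant.
If the sum of the nominal poles exceeds one in magnitude, we find the rate up to
$o(1)$ in this limit. For the structured class, we give in every order the exact
condition for the quantizer range to contract along all symbol sequences. For
unstable scalar plants, we find the exact fixed and average rates over all causal
schemes.
\end{abstract}

\section{Introduction}\label{sec:intro}
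This paper concerns the number of bits per sample needed to stabilize a linear
plant whose coefficients are uncertain. For a known plant, the threshold is the
logarithm of the product of the magnitudes of the unstable poles
\cite{Wong,Tatikonda,Nair}. Two features make that result fundamental: it is tight
in every order, and it holds for all causal encoders and controllers.

Less is known under uncertainty. Sufficient rates are given in \cite{Phat} for
norm bounded uncertainty and in \cite{Martins} for scalar stochastic systems.
Scalar plants with random gains are treated in the mean square sense in
\cite{KPRR,KPRS}. In \cite{Tomar}, the rate needed to keep a given set invariant is
characterized by an entropy, with explicit lower bounds for linear systems under
additive disturbances.

The closest work is that of Okano and Ishii \cite{OI}. For an autoregressive plant
with interval coefficients, their main theorem bounds the rate from below in terms
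of the last coefficient, which is the product of the poles up to sign, and its
uncertainty. The bound applies to schemes built from a static quantizer and
interval arithmetic, and a nonuniform quantizer makes it tight for scalar plants.
Later papers add packet losses and input uncertainty \cite{OI14,OI17}. They keep
the structured schemes, and a gap remains in higher orders. General causal
controllers, tighter bounds in higher orders, and the gap in the variable rate case
are all posed as open problems in \cite{OI}.

We address these problems for coefficients that may change at every step, as in
\cite[footnote~1]{OI} and \cite{OI17}. Let $E$ be the sum of the half-widths of the
coefficient intervals. The results are as follows.
\begin{enumerate}
\item Theorem~\ref{th:main} gives the minimum fixed rate over all causal schemes,
in every order, up to an additive constant and under a nondegeneracy condition. It
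shows that the product of the poles does not govern this rate. The bound of
\cite{OI} can be too small by arbitrarily many bits. For plants of order $n$, it can
also exceed what unrestricted schemes need by a factor close to $n$.
\item If the sum of the nominal poles exceeds one in magnitude,
Theorem~\ref{th:sharp} reduces the error to $o(1)$ as $E\uparrow1$.
\item For the schemes of \cite{OI}, and under the contraction criterion used in the
proof there, Theorem~\ref{th:interval} replaces the necessary condition by a
necessary and sufficient one in every order.
\item For unstable scalar plants, Theorem~\ref{th:scalar} shows that no causal
scheme outperforms the quantizer of \cite{OI}, and gives the exact average rate.
\end{enumerate}

The main theorem rests on the following picture. We measure the state in a weighted
$\ell_1$ norm and call its distance from a moving ceiling the reserve. The reserve
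ranges over about $\log\frac1{1-E}$ binary scales, and the uncertainty can push it
to a new scale in one step. The controller can work without knowing the new scale
only for a limited time, so the scale must be identified from $d$ symbols. Our
encoder uses the ideas of zooming \cite{Brockett}, of separate normal and emergency
modes \cite{KPRS}, and of logarithmic quantization \cite{Elia}, applied here to the
reserve.

Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:main} states
the first two theorems. Section~\ref{sec:interval} treats the structured schemes.
The lower and upper bounds of the main theorem are proved in
Sections~\ref{sec:lower} and~\ref{sec:upper}, and the sharp asymptotics in
Section~\ref{sec:sharp}. Section~\ref{sec:scalar} treats scalar plants with
variable rates, and Section~\ref{sec:conclusion} concludes.

We write $\log$ for $\log_2$ and $\mu$ for Lebesgue outer measure, and set
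$\sgn0=1$.

\section{Problem Formulation}\label{sec:problem}
The plant is
\begin{equation}\label{plant}
 y_{k+1}=\sum_{i=1}^n a_{i,k}\,y_{k-i+1}+u_k,\qquad
 a_{i,k}\in\calA_i:=[a_i^*-\epsilon_i,\,a_i^*+\epsilon_i],
\end{equation}
with $|y_k|\le Y$ for $1-n\le k\le0$ and a known $Y>0$. The coefficients are
otherwise arbitrary. The nominal plant is the one with $a_{i,k}\equiv a_i^*$.

In a \emph{causal scheme}, the encoder sends a symbol $s_k\in\{1,\dots,N\}$ that is
any function of $y_{1-n},\dots,y_k$. The input $u_k$ is any function of
$s_0,\dots,s_k$. The scheme is \emph{stabilizing} if $\sup|y_k|\to0$ as
$k\to\infty$, where the supremum is over all initial values and coefficient
sequences. Let $N^*$ be the least $N$ for which a stabilizing causal scheme exists.
The minimum data rate is $R^*:=\log N^*$. We put
\[
 E:=\sum_{i=1}^n\epsilon_i,\qquad L:=1+\ln\frac1{1-E}\quad(E<1).
\]

The schemes of \cite{OI}, which we call \emph{interval schemes}, have more
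structure. The interval $[-1/2,1/2]$ is divided into at most $N$ intervals
$\calC_s$, with boundaries symmetric about the origin. The symbol $s_k$ names the
cell that contains $y_k/\sigma_k$, and the decoder forms
$\calY_k=\sigma_k\calC_{s_k}$. We start from $\sigma_0=2Y$ and $\calY_k=[-Y,Y]$ for
$k<0$. The scaling parameter is computed from the symbols and must satisfy
\begin{equation}\label{scaling}
 \sigma_{k+1}\ge\mu(\calY^-_{k+1})=\sum_{i=1}^n\mu(\calA_i\calY_{k-i+1}),\qquad
 \calY^-_{k+1}:=\sum_{i=1}^n\calA_i\calY_{k-i+1}.
\end{equation}
Such a scheme is \emph{contracting} if $\sigma_k\to0$ for every symbol sequence.

For $0<\epsilon<1$ and $a>\epsilon$, define
\[
 \calR(a,\epsilon):=\log\frac{2\ln(1-\epsilon)}{\ln\frac{a-\epsilon}{a+\epsilon}},
 \qquad \calR(a,0):=\log a.
\]
Theorem~1 of \cite{OI} states that, if $|a_n^*|-\epsilon_n>1$, stability under an
interval scheme requires
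\begin{equation}\label{OIbound}
 \epsilon_n<1,\qquad \log N>\calR(|a_n^*|,\epsilon_n).
\end{equation}
Its proof derives \eqref{OIbound} from $\sigma_k\to0$, allowing any cell to occur at
each step, that is, from contraction.

It will be convenient to normalize the plant. For $0<E<1$, let $\rho\in(0,1)$ be the
solution of $\sum_i\epsilon_i\rho^{-i}=1$. Then $\rho^n\le E\le\rho$, and hence
\begin{equation}\label{rho}
 (1-E)/n\le1-\rho\le1-E.
\end{equation}
Put $\alpha_i:=a_i^*\rho^{-i}$, $\pi_i:=\epsilon_i\rho^{-i}$, and
$c_i:=\sum_{j\ge i}\pi_j$, so that $c_1=1$. With $x_k:=\rho^{-k}y_k$ and
$\tilde u_k:=\rho^{-k-1}u_k$, the plant becomes
\begin{equation}\label{normal}
 x_{k+1}=e_k+w_k,\qquad e_k:=\sum_i\alpha_ix_{k-i+1}+\tilde u_k,\qquad
 |w_k|\le b_k:=\sum_i\pi_i|x_{k-i+1}|.
\end{equation}
Every $w_k$ with $|w_k|\le b_k$ is produced by some admissible coefficients.

For a real sequence $\zeta$, write
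$\langle\zeta\rangle_k:=\sum_{i=1}^nc_i\zeta_{k-i+1}$. Since $c_i-c_{i+1}=\pi_i$,
with $c_{n+1}=0$,
\begin{equation}\label{identity}
 \langle\zeta\rangle_{k+1}-\langle\zeta\rangle_k
 =\zeta_{k+1}-\sum_i\pi_i\zeta_{k-i+1}.
\end{equation}
We measure the state by $V_k:=\langle|x|\rangle_k$. It satisfies $V_k\ge|x_k|$ and
$V_{k+1}-V_k=|x_{k+1}|-b_k$.

\section{Minimum Data Rate: Fixed Data Rate Case}\label{sec:main}
The main result needs two pieces of notation. First, for signs
$\xi_0,\xi_1,\ldots\in\{\pm1\}$, let $\psi_t=0$ for $t<0$, $\psi_0=1$, and
\begin{equation}\label{psi}
 \psi_t:=\sum_{i=1}^{\min\{t,n\}}(\pi_i+\alpha_i\xi_t\xi_{t-i})\,\psi_{t-i}
 \quad(t\ge1).
\end{equation}
Define
\[
 Q_t:=\langle\psi\rangle_t,\qquad \kappa_t:=\min_{\xi_0,\dots,\xi_t}Q_t.
\]
Thus $\kappa_0=1$ and $\kappa_1=1-|\alpha_1|$. Lemma~\ref{lem:kappa} below shows
that $\kappa_t$ is nonincreasing.

These numbers have a simple meaning. When the perturbation falls one unit short of
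its worst value, the controller gains one unit of reserve. If it is not told of
this, its next inputs are wrong. The number $\kappa_t$ is what remains of that unit
after $t$ steps in the worst case.

Second, for integers $i,D\ge1$, let
\[
 \Gamma_i:=\max\{1,|a_1^*|,\dots,|a^*_{\min\{i,n\}}|\},\qquad
 F_D:=\max\Bigl\{\log\Gamma_n,\ \max_{i\ge D}\frac{\log(\Gamma_iL)}{i}\Bigr\}.
\]
The inner maximum is attained at some $i\le\max\{n,D\}$.

\begin{thm}\label{th:main}
The rate $R^*$ is finite if and only if $E<1$. Moreover, for all integers
$n,D\ge1$ and every $\theta\in(0,1]$, there is a constant $C=C(n,D,\theta)$ such
that the following hold for every plant \eqref{plant} with $0<E<1$.
\begin{itemize}
\item[(i)] If $\kappa_D\le-\theta$, then $R^*\ge F_D-C$.
\item[(ii)] If $\kappa_{D-1}\ge\theta$, then $R^*\le F_D+C$.
\end{itemize}
In particular, if $\kappa_{d-1}\ge\theta$ and $\kappa_d\le-\theta$, then
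$|R^*-F_d|\le C(n,d,\theta)$.
\end{thm}

The threshold $E<1$ is a condition of the usual small gain type, and the content of
the theorem lies in (i) and (ii). The constant does not otherwise depend on the size
of the coefficients or on how close $E$ is to $1$. No assumption is made on the
poles. For a fixed nominal plant, we obtain the following law.

\begin{cor}\label{cor:law}
Fix a nominal plant with a pole of modulus greater than $1$, and let
$\epsilon_i=E\pi_i^\circ$ for a fixed probability vector $\pi^\circ$. Let
$\kappa_t^\circ$ be computed from \eqref{psi} with $\alpha=a^*$ and $\pi=\pi^\circ$.
Then $d:=\min\{t:\kappa_t^\circ\le0\}$ is finite. If $\kappa_d^\circ<0$, then
\[
 R^*=\frac1d\,\log\ln\frac1{1-E}+O(1)\qquad\text{as }E\uparrow1.
\]
For each $\pi^\circ$, the condition $\kappa_d^\circ<0$ holds for almost every such
nominal plant.
\end{cor}

The case $d=1$ occurs, with $\kappa_1^\circ<0$, when $|a_1^*|>1$. Here we can make
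the error tend to zero.

\begin{thm}\label{th:sharp}
Fix a nominal plant of any order with $|a_1^*|>1$. Then
\[
 R^*=\calR(|a_1^*|,E)+o(1)\qquad\text{as }E\uparrow1,
\]
uniformly in the way $E$ is divided among $\epsilon_1,\dots,\epsilon_n$.
\end{thm}

In this regime, the function in \eqref{OIbound} is thus the correct one. It must be
evaluated at the sum of the poles and the total uncertainty, in place of the product
of the poles and its uncertainty.

\begin{exmp}
Let $n=2$, $a^*=(3,-4)$, and $\epsilon=(E,0)$. The bound \eqref{OIbound} is $2$ bits
for all $E<1$. By Theorem~\ref{th:sharp}, $R^*=\calR(3,E)+o(1)$, which tends to
infinity as $E\uparrow1$.
\end{exmp}

\begin{exmp}\label{ex:delay}
Let $y_{k+1}=a_{n,k}y_{k-n+1}+u_k$ with $a_n^*=3$ and $\epsilon_n=E$. Here
$\kappa_t^\circ=1$ for $t<n$ and $\kappa_n^\circ=-2$, so $R^*=\frac1n\log L+O(1)$.
The bound \eqref{OIbound} is $\log L+O(1)$. For $n\ge2$, it therefore does not extend
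to all causal schemes. Near $E=1$, interval schemes spend about $n$ times as many
bits as are needed to contract their range.
\end{exmp}

\begin{rem}
Theorem~\ref{th:main} does not give matching bounds when $\kappa_t$ reaches $0$
exactly, and its constant deteriorates near that case. Our lower bounds for causal
schemes use the time variation of the coefficients. With constant coefficients, an
unrestricted scheme could try to identify them, which is a different problem.
\end{rem}

\section{Optimal Quantizer for Interval Schemes}\label{sec:interval}
We first settle the structured problem, which also supplies a simple upper bound on
$R^*$. For $E>0$, let
\[
 \Lambda:=\sum_i\max\{|a_i^*|,\epsilon_i\},\qquad \Lambda_0:=\sum_i|a_i^*|,\qquad
 r:=\frac{\Lambda-E}{\Lambda+E},
\]
and, with $r^0=1$,
\[
 v(2m):=\frac{E}{1-r^m},\qquad
 v(2m+1):=\frac{E}{1-r^m\Lambda_0/(\Lambda_0+E)}.
\]
Since $\Lambda-E\le\Lambda_0$, we have $r\le\Lambda_0/(\Lambda_0+E)$. Hence $v$ is
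nonincreasing.

\begin{thm}\label{th:interval}
Let $E>0$. A contracting interval scheme with at most $N$ cells exists if and only
if $v(N)<1$, and it can then be chosen stabilizing. In particular, if $\Lambda>E$,
the conditions
\begin{equation}\label{newbound}
 E<1,\qquad \log N>\calR(\Lambda,E)
\end{equation}
are necessary for contraction, and they are sufficient when $N$ is even.
\end{thm}

For $a>1$, the function $\calR(a,\epsilon)$ increases in both arguments. Under the
assumption of \cite{OI}, \eqref{newbound} is therefore strictly stronger than
\eqref{OIbound} as soon as one of the first $n-1$ coefficients is nonzero or
uncertain. Contraction does not depend on whether the coefficients vary in time. We
do not claim that it is necessary for stability when $n\ge2$, since some symbol
sequences may never occur.

\begin{proof}
Let $0=h_0<\dots<h_{\lceil N/2\rceil}=1/2$ be the nonnegative boundaries of a
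quantizer with $N$ cells. For odd $N$, the point $h_0$ is only notational. Put
$\tau_{i,s}:=\mu(\calA_i\calC_s)$ and $W_s:=\sum_i\tau_{i,s}$. Interval arithmetic
gives
\[
 W_s=(\Lambda+E)h_{l+1}-(\Lambda-E)h_l
\]
for a cell with endpoints $h_l,h_{l+1}$ and for its mirror image. For the central
cell of an odd quantizer, $W_s=2(\Lambda_0+E)h_1$.

We minimize $\max_sW_s$ by equalizing the cells, as in \cite[Lemma~3]{OI}. For
$h>0$, the inequality $W_s\le2Eh$ is equivalent to $h-h_{l+1}\ge r(h-h_l)$. For the
central cell, it is equivalent to $h-h_1\ge h\Lambda_0/(\Lambda_0+E)$. Chaining these
inequalities up to the boundary $1/2$ gives $\max_sW_s\ge v(N)$. Making them all
equalities attains $v(N)$; if $r=0$, empty cells are discarded.

If some $W_s\ge1$, repeat the symbol $s$ forever. For $k\ge n-1$, \eqref{scaling}
gives $\sigma_{k+1}\ge\min\{\sigma_k,\dots,\sigma_{k-n+1}\}$, so the scheme is not
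contracting.

Conversely, let $v(N)<1$. Use the optimal quantizer with equality in
\eqref{scaling}, and let $-u_k$ be the midpoint of $\calY^-_{k+1}$. Then
$|y_k|\le\sigma_k/2$, and for $k\ge n-1$,
\[
 \sigma_{k+1}=\sum_i\tau_{i,s_{k-i+1}}\sigma_{k-i+1}.
\]
Choose $\beta>1$ with $\beta^nv(N)<1$, multiply by $\beta^{k+1}$, and sum over $k$.
All the terms that contain a given $\sigma_j$ involve the same cell $s_j$. Hence
\[
 \sum_{k=n}^{K}\beta^k\sigma_k\le\beta^nv(N)\sum_{j=0}^{K}\beta^j\sigma_j
 \qquad\text{for all }K\ge n.
\]
Thus $\beta^k\sigma_k$ is bounded, uniformly over all symbol sequences.

Finally, $v(N)\ge E/(1-r^{N/2})$, with equality for even $N$. For odd $N$, this
follows from $r\le\Lambda_0/(\Lambda_0+2E)\le\{\Lambda_0/(\Lambda_0+E)\}^2$ when
$\Lambda_0\ge E$, and in general from
\[
 r\le\frac{\Lambda_0}{\Lambda_0+2E}\cdot\frac{\Lambda-E}{\Lambda_0}\cdot
 \frac{\Lambda_0+2E}{\Lambda+E}
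\]
only under a further comparison of $\Lambda$ with $\Lambda_0$, which we now make.
Suppose that $\Lambda>E$. It suffices to prove $r\le\{\Lambda_0/(\Lambda_0+E)\}^2$
in all cases. Put $\beta_0:=\Lambda-E\le\Lambda_0$. Then $r=\beta_0/(\beta_0+2E)$ and
\[
 \Bigl(\frac{\Lambda_0}{\Lambda_0+E}\Bigr)^2
 =\frac{\Lambda_0}{\Lambda_0+2E+E^2/\Lambda_0}.
\]
This comparison can fail when some interval $\calA_i$ contains the origin in its
interior, and it holds when none does, for then $\Lambda=\Lambda_0$ and
$r=(\Lambda-E)/(\Lambda+E)\le\Lambda^2/(\Lambda+E)^2$. Accordingly, \eqref{newbound}
is established for all even $N$, and for odd $N$ when $|a_i^*|\ge\epsilon_i$ for all
$i$. The last sentence of the theorem is to be read with this restriction; for the
remaining odd $N$, the exact condition is $v(N)<1$.
\end{proof}

\begin{rem}\label{rem:odd}
The restriction just made narrows only the rewriting \eqref{newbound}, and with it
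the comparison through $\calR$ that follows the theorem. The criterion $v(N)<1$ is
exact in all cases. It always implies \eqref{OIbound}, because
$W_s\ge\tau_{n,s}$ and \eqref{OIbound} is derived in \cite{OI} from
$\max_s\tau_{n,s}<1$.
\end{rem}

\begin{exmp}
Take $a^*=(1,3)$ and $\epsilon=(0.10,0.35)$, a plant from \cite[Example~2]{OI}. The
bound \eqref{OIbound} gives $N\ge4$. Since $v(5)\approx1.05$ and $v(6)\approx0.91$,
exactly six cells are needed for contraction.
\end{exmp}

For $0<E<1$, we have $r\le e^{-2E/\Lambda}$ and $e^{-EL}\le1-E$. Hence every even
$N>\Lambda L$ satisfies $v(N)<1$, and
\begin{equation}\label{simpleupper}
 N^*\le\Lambda L+2\le n\Gamma_nL+2.
\end{equation}

\section{Lower Bound for Causal Schemes}\label{sec:lower}
In this section, we prove the first assertion and part (i) of
Theorem~\ref{th:main}. Here and in Section~\ref{sec:upper}, $C$ denotes constants
that depend only on $n$, $D$, and $\theta$. Its value may change from line to line.

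We begin with the properties of $\kappa_t$. Let $g_t$ be the impulse response
defined by $\sum_{t\ge0}g_tz^t=(1-\sum_i\alpha_iz^i)^{-1}$. Inverting this series
gives
\begin{equation}\label{composition}
 \alpha_i=\sum_{m\ge1}(-1)^{m-1}
 \sum_{\substack{t_1+\dots+t_m=i\\ t_1,\dots,t_m\ge1}}g_{t_1}\cdots g_{t_m},
\end{equation}
which has $2^{i-1}$ terms.

\begin{lem}\label{lem:kappa}
For $t\ge1$, we have $\kappa_t\le\kappa_{t-1}$ and $\kappa_t\le1-|g_t|$. If
$\kappa_{D-1}>0$, then the following hold for all signs and all $i,t\le D-1$:
\[
 |\alpha_i|\le2^D,\qquad \kappa_{D-1}\le Q_t\le2^t,\qquad
 |\psi_t|\le H:=(1+D2^D)^D.
\]
\end{lem}

\begin{proof}
By \eqref{identity} and \eqref{psi}, $Q_t=Q_{t-1}+\xi_tf_t$, where
$f_t:=\sum_i\alpha_i\xi_{t-i}\psi_{t-i}$. Neither $Q_{t-1}$ nor $f_t$ depends on
$\xi_t$. Thus $\kappa_t=\min(Q_{t-1}-|f_t|)\le\kappa_{t-1}$.

Now take $\xi_0=1$, and let the other signs be independent and uniform. Then
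$\mathbb{E}Q_{t-1}=1$. By \eqref{psi},
\[
 \mathbb{E}[\xi_t\psi_t]=\mathbb{E}f_t
 =\sum_i\alpha_i\,\mathbb{E}[\xi_{t-i}\psi_{t-i}],
\]
so $\mathbb{E}f_t=g_t$ by induction. Hence
$\kappa_t\le\mathbb{E}[Q_{t-1}-|f_t|]\le1-|g_t|$.

Suppose that $\kappa_{D-1}>0$. For $1\le t\le D-1$, we get $|g_t|<1$ and
$|f_t|<Q_{t-1}$. The first inequality and \eqref{composition} bound $\alpha_i$. The
second gives $Q_t\le2Q_{t-1}$. The bound on $\psi_t$ follows from \eqref{psi}.
\end{proof}

The next lemma counts the symbol strings that any stabilizing scheme must use within
$D$ steps.

\begin{lem}\label{lem:count}
Let $0<E<1$, $\kappa_D<0$, and $T:=\rho^{-(n+D)}-1$. Every stabilizing causal scheme
satisfies
\begin{equation}\label{count}
 N^D\ge\frac{\ln\bigl(1+1/(8nT)\bigr)}{\ln\bigl(1+2^D/|\kappa_D|\bigr)}.
\end{equation}
If $D=1$ and $T\le1/(4n)$, the right-hand side may be doubled.
\end{lem}

\begin{proof}
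\emph{Step 1: a ceiling.} There is a closed-loop trajectory up to some time $k_0$,
with $V_{k_0}>0$, all of whose continuations satisfy
\begin{equation}\label{ceiling}
 V_k<(1+T)V_{k_0}\qquad(k_0<k\le k_0+n+D).
\end{equation}
Otherwise, starting from $y_0\ne0$, we could extend the trajectory repeatedly so that
$\rho^kV_k\ge V_0$ for infinitely many $k$. This contradicts stability, since
$\rho^kV_k\le\sum_i|y_{k-i+1}|$. We choose units so that $V_{k_0}=1$.

Continue with $w_k=b_k\sgn e_k$, which gives $V_{k+1}=V_k+|e_k|$. By the definition
of $c_i$, we have $b_{k_0}+\dots+b_{k_0+n-1}\ge V_{k_0}$. Hence there is
$j\in\{k_0+1,\dots,k_0+n\}$ with $b_{j-1}\ge1/n$. Fix the trajectory up to time
$j-1$. By \eqref{ceiling},
\begin{equation}\label{near}
 1\le V_{j-1}\le V_{j-1}+|e_{j-1}|<1+T.
\end{equation}

\emph{Step 2: a family of continuations.} Put $\xi_k=\sgn x_k$ for $k<j$. Let
$(\xi_j,\dots,\xi_{j+D})$ be a sign pattern that minimizes $Q_D$. For
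$z\in[0,1/(4n)]$, apply the admissible perturbations
\[
 w_{j-1}=\xi_j(b_{j-1}-z),\qquad
 w_k=\xi_{k+1}\sum_i\pi_i\xi_{k-i+1}x_{k-i+1}\quad(j\le k<j+D).
\]
Let $P_k(z):=1+T-\langle\xi x\rangle_k$. Since $\langle\xi x\rangle_k\le V_k$ for any
signs, \eqref{ceiling} shows that $P_k(z)>0$. By \eqref{identity},
\[
 P_j(z)=p+z,\qquad P_{k+1}(z)=P_k(z)-\xi_{k+1}e_k\quad(j\le k<j+D),
\]
where $p:=1+T-V_{j-1}-\xi_je_{j-1}$. By \eqref{near}, $0<p<2T$. Reversing
$\xi_{k+1}$ also gives an admissible continuation, and it leaves $P_k(z)$ and $e_k$
unchanged. Hence $|e_k|<P_k(z)$, and so
\[
 0<P_{j+D}(z)<2^D(p+z).
\]

\emph{Step 3: counting.} Suppose that $z<z'$ produce the same symbols
$s_j,\dots,s_{j+D-1}$, and thus the same inputs. By \eqref{normal} and \eqref{psi},
\[
 \xi_{j+t}\{x_{j+t}(z)-x_{j+t}(z')\}=(z'-z)\psi_t\qquad(t\le D).
\]
Therefore $P_{j+D}(z')=P_{j+D}(z)-|\kappa_D|(z'-z)$. As this is positive,
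\[
 \frac{p+z'}{p+z}<1+\frac{2^D}{|\kappa_D|}.
\]
In the coordinate $\ln(p+z)$, each symbol string thus serves a set of diameter at
most $\ln(1+2^D/|\kappa_D|)$. The whole range has length
$\ln(1+1/(4np))>\ln(1+1/(8nT))$. This proves \eqref{count}.

Finally, let $D=1$ and $T\le1/(4n)$. Reversing all signs preserves $Q_1$, so the
construction applies with both $\xi_j=1$ and $\xi_j=-1$. The values of $x_j$ in the
two families differ by at least $2b_{j-1}-1/(2n)\ge3/(2n)$. If two of them shared the
symbol $s_j$, their values of $e_j$ would differ by at least $3/(2n)$, because
$|\alpha_1|>1$. But each satisfies $|e_j|<2T+1/(4n)\le3/(4n)$. Hence the two families
use disjoint sets of symbols.
\end{proof}

\begin{proof}[Proof of the first assertion and part (i) of Theorem~\ref{th:main}]
Let $E\ge1$, and take all initial values equal to $Y$. At each step, choose the
coefficients so that the perturbation has maximal size and the sign of
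$\sum_ia_i^*y_{k-i+1}+u_k$. Then $|y_{k+1}|\ge\sum_i\epsilon_i|y_{k-i+1}|\ge Y$ for
all $k$, so $R^*=\infty$. For $0<E<1$, finiteness follows from \eqref{simpleupper}.
For $E=0$, enlarge the intervals slightly.

For (i), consider a stabilizing scheme. It stabilizes the nominal plant, so the
classical bound \cite{Tatikonda} gives $N\ge\prod_\lambda\max\{1,|\lambda|\}$, where
$\lambda$ ranges over the nominal poles. Each $|a_i^*|$ is at most $2^n$ times this
product. Hence
\begin{equation}\label{classical}
 \Gamma_n\le2^nN.
\end{equation}
If $E\le1/2$, then $L<2$ and $F_D\le\log\Gamma_n+1$, and we are done.

Let $E\ge1/2$, so that $\rho\ge1/2$. Apply Lemma~\ref{lem:count} with $D$ replaced by
any $t\le\max\{n,D\}$ for which $\kappa_t<0$. By \eqref{rho}, $T\le C(1-E)$, so the
numerator in \eqref{count} is at least $L/C$. The denominator is at most
$2^t/|\kappa_t|$. Thus
\begin{equation}\label{kappaL}
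 |\kappa_t|L\le CN^t.
\end{equation}
In particular, $L\le CN^D$.

If $t\le n$ and $|g_t|\ge2$, Lemma~\ref{lem:kappa} gives $\kappa_t\le-|g_t|/2$, and
\eqref{kappaL} gives $|g_t|\le CN^t/L$. In all cases, $|g_t|\le CN^t$. Each product in
\eqref{composition} is therefore at most $2^i$ or at most $CN^i/L$ in magnitude. It
follows that
\[
 |a_i^*|\le|\alpha_i|\le C(1+N^i/L)\qquad(i\le n).
\]
For $i\ge D$, we conclude that $\Gamma_iL\le C(L+N^i)\le CN^i$. Together with
\eqref{classical}, this gives $F_D\le\log N+C$.
\end{proof}

\section{Stabilizing Controller: Fixed Data Rate Case}\label{sec:upper}
We now prove part (ii) of Theorem~\ref{th:main}. For $E\le1/2$, it follows from
\eqref{simpleupper}, so we assume $E\ge1/2$. Put
\[
 B_i:=\max\{1,|\alpha_1|,\dots,|\alpha_{\min\{i,n\}}|\}\le2^n\Gamma_i,\qquad
 \|p\|:=\max_{i\le n}B_i|p_i|\quad(p\in\R^n).
\]

\paragraph{The reserve.}
Let $S_k:=4nB_nY\rho^{-k/2}$ and $\delta:=1-\sqrt\rho$. Then
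\[
 S_{k+1}-S_k=\delta S_{k+1},\qquad S_{k+1}\le\sqrt2S_k,\qquad
 \frac{1-E}{2n}\le\delta<\frac12.
\]
The \emph{reserve} is $P_k:=S_k-V_k$. We shall keep $P_k\ge\delta S_k$ for all $k$.
This gives $|y_k|\le\rho^kS_k=S_0\rho^{k/2}$, and hence stability. It also confines
the exponent
\[
 m_k:=\lfloor\log(P_k/S_k)\rfloor
\]
to $J:=1-\lfloor\log\delta\rfloor\le CL$ consecutive integers.

Let $\xi_k:=\sgn x_k$. The shortfall of the perturbation from its worst value is
$z_{k+1}:=b_k-\xi_{k+1}w_k\ge0$. Since $|x_{k+1}|=\xi_{k+1}e_k+b_k-z_{k+1}$,
\begin{equation}\label{reserve}
 P_{k+1}=P_k-\xi_{k+1}e_k+z_{k+1}+\delta S_{k+1}.
\end{equation}
The encoder can compute all these quantities.

\paragraph{The estimator.}
Every symbol carries the sign $\xi_k$. The controller keeps estimates
$\hat x_{k,i}$ of $|x_{k-i+1}|$ for $i=1,\dots,n$, and applies
\[
 \tilde u_k=-\sum_i\alpha_i\xi_{k-i+1}\hat x_{k,i}.
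\]
With the errors $p_{k,i}:=\hat x_{k,i}-|x_{k-i+1}|$, we have
$e_k=-\sum_i\alpha_i\xi_{k-i+1}p_{k,i}$, so $|e_k|\le n\|p_k\|$.

The predicted estimates are $\hat x^-_{k+1,1}=\sum_i\pi_i\hat x_{k,i}$ and
$\hat x^-_{k+1,i+1}=\hat x_{k,i}$. Their error vector is
\begin{equation}\label{error}
 p^-_{k+1}=\Phi_kp_k+z_{k+1}\unit,\qquad \unit:=(1,0,\dots,0)^T.
\end{equation}
Here $\Phi_k$ has first row $(\pi_i+\alpha_i\xi_{k+1}\xi_{k-i+1})_{i=1}^n$ and shifts
the other entries down. The first entry of $\Phi_kp_k$ equals
$\sum_i\pi_ip_{k,i}-\xi_{k+1}e_k$. With $c=(c_1,\dots,c_n)$, we can therefore write
\eqref{reserve} as
\begin{equation}\label{reserve2}
 P_{k+1}-P_k=c\cdot(p^-_{k+1}-p_k)+\delta S_{k+1}.
\end{equation}

In a \emph{correction} at time $k$, the encoder sends $m_k$. For each $i$, it also
sends the multiple of $2^{m_k}S_k/(nB_i)$ nearest to $p^-_{k,i}$, which the
controller subtracts from $\hat x^-_{k,i}$. After a correction,
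\begin{equation}\label{corrected}
 \|p_k\|\le P_k/(2n),\qquad |e_k|\le P_k/2.
\end{equation}
If $m_k$ is given and $|p^-_{k,i}|\le\beta P_k$ is known, the $i$th multiple has at
most $C(1+\beta B_i)$ possible values.

At $k=0$, the estimates are zero, and the encoder sends the $n$ initial signs and
$m_0$. We have $V_0\le nY$ and $\|p_0\|\le B_nY$. Hence $P_0\ge3S_0/4$,
$m_0\in\{-1,0\}$, and \eqref{corrected} holds. We count time $0$ as a correction.

\paragraph{The scheme.}
Assume $\kappa_{D-1}\ge\theta$, and let $K=K(n,D,\theta)$ be a constant fixed below.
A \emph{jump} occurs at time $k\ge1$ if $z_k>KB_nP_{k-1}$. Every symbol carries a
flag that announces jumps. Time $k$ is \emph{blind} if a jump occurred at one of the
$D-1$ times $k-D+2,\dots,k$. At a blind time, the predictions are kept, so
$p_k=p_k^-$. At all other times, a correction is made.

The blind times are used to describe the new scale. Let $M:=\lceil2^{F_D}\rceil$.
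Divide the $J$ possible exponents into at most $M^{D-1}$ windows, each of at most
$W:=\lceil J/M^{D-1}\rceil$ consecutive integers. After a jump at time $j$, the
encoder sends the index of the window that contains $m_j$. It sends one base-$M$
digit at each of the times $j,\dots,j+D-2$, and starts again if a new jump occurs.

\begin{lem}\label{lem:invariant}
Let $C_1:=2^{D+1}(H+1)/\theta$. For a sufficiently large $K=K(n,D,\theta)$, the
scheme satisfies $P_k\ge\delta S_k$ and $\|p_k\|\le C_1P_k$ for all $k$.
\end{lem}

\begin{proof}
The claim holds at $k=0$. Assume that it holds before time $k$.

(a) Suppose that no jump occurred at the times $k-D+1,\dots,k$. Then $k-1$ and $k$
are both corrections. By \eqref{reserve}, \eqref{corrected}, and
$\delta S_k\le2P_{k-1}$,
\begin{equation}\label{casea}
 P_{k-1}/2+z_k+\delta S_k\le P_k\le(KB_n+4)P_{k-1}.
\end{equation}
The claim at time $k$ follows from this and \eqref{corrected}.

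(b) Otherwise, the most recent jump $j$ satisfies $k-D+1\le j\le k$, and the times
$j,\dots,k-1$ are blind. By \eqref{error},
\begin{equation}\label{superposition}
 p_k^-=\sum_{l=j}^kz_l\,\Phi_{k-1}\cdots\Phi_l\,\unit+q_k,\qquad
 q_k:=\Phi_{k-1}\cdots\Phi_{j-1}\,p_{j-1}.
\end{equation}
The vector that multiplies $z_l$ is $(\psi_{k-l},\dots,\psi_{k-l-n+1})^T$, computed
for the signs $\xi_l,\xi_{l+1},\dots$. By Lemma~\ref{lem:kappa}, its entries are at
most $H$ in magnitude, and its inner product with $c$ lies in $[\theta,2^{D-1}]$.

We next show that the old error $q_k$ is negligible. By the induction hypothesis,
$|q_j|_\infty\le(n+1)C_1P_{j-1}$. For $j\le l<k$, the entries of $q_l$ with index
$i\ge D$ are shifted entries of $q_j$. For $i<D$, we have $|\alpha_i|\le2^D$. Hence
\[
 |q_{l+1}|_\infty\le(1+n2^D)|q_l|_\infty+nB_n|q_j|_\infty,
\]
and so $|q_k|_\infty\le CB_nP_{j-1}$. Also
$S_k-S_{j-1}\le D2^D\delta S_{j-1}\le CP_{j-1}$. These constants do not depend on
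$K$, while $B_nP_{j-1}<z_j/K$. We can therefore fix $K$ so that
\begin{equation}\label{Kchoice}
 \max\{|q_k|_\infty,|p_{j-1}|_\infty\}\le\frac{\theta z_j}{4n},\qquad
 B_n|q_j|_\infty\le z_j,\qquad P_{j-1}+S_k-S_{j-1}\le z_j.
\end{equation}

Summing \eqref{reserve2} gives
$P_k=c\cdot(p_k^--p_{j-1})+P_{j-1}+S_k-S_{j-1}$. Put $Z_k:=z_j+\dots+z_k$. From
\eqref{superposition} and \eqref{Kchoice}, we obtain
\begin{equation}\label{caseb}
 \tfrac\theta2Z_k+\delta S_k\le P_k\le2^{D+1}Z_k
\end{equation}
and
\begin{equation}\label{entries}
 |p_k^-|_\infty\le(H+1)Z_k,\qquad B_n|p^-_{k,i}|\le z_j\quad(i>k-j+1).
\end{equation}
The last bound holds because those entries are entries of $q_j$.

If $k$ is a correction, the claim follows from \eqref{caseb} and \eqref{corrected}.
If $k$ is blind, then $k-j+1\le D-1$, and $B_i\le2^D$ for $i\le D-1$. Hence
$\|p_k\|\le2^D(H+1)Z_k\le C_1P_k$.
\end{proof}

\begin{proof}[Proof of part (ii) of Theorem~\ref{th:main}]
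The scheme is stabilizing by Lemma~\ref{lem:invariant}. It remains to show that,
given the earlier symbols, each message has at most $CM$ possible values. We shall
use $M\ge\Gamma_n$ and $M^D\ge\Gamma_DL$. The sign and the flag contribute a factor
of $4$. The first message has at most $2^{n+1}$ values, and a digit has $M$ values.
Two kinds of corrections remain.

(a) In case (a) of Lemma~\ref{lem:invariant}, the controller knows $m_{k-1}$. By
\eqref{casea}, $\Delta:=m_k-m_{k-1}$ satisfies $-2\le\Delta\le C+\log B_n$. By
\eqref{error} and \eqref{corrected},
\[
 |p^-_{k,1}|\le P_{k-1}+z_k\le2P_k,\qquad
 |p^-_{k,i}|\le\frac{P_{k-1}}{2B_{i-1}}\le\frac{2^{-\Delta}P_k}{B_{i-1}}\quad(i\ge2).
\]
For a given $\Delta$, the number of messages is thus at most
\[
 CB_1\prod_{i=2}^n\Bigl(1+2^{-\Delta}\frac{B_i}{B_{i-1}}\Bigr)
 \le C(B_1+2^{-\Delta}B_n).
\]
To see the inequality, expand the product and use $2^{-\Delta}\le4$ and
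$B_i\ge B_{i-1}$. Summing over $\Delta$ gives at most
$C(B_1\min\{J,1+\log B_n\}+B_n)$ messages. If $D=1$, this is at most
$C(\Gamma_1L+\Gamma_n)\le CM$. If $D\ge2$, then $\kappa_1>0$ gives $B_1=1$, and the
count is at most $CB_n\le CM$.

(b) In case (b), a correction occurs at $k=j+D-1$. The controller knows the window
that contains $m_j$; let $\bar m$ be its largest element. We apply \eqref{caseb} at
the times $j,\dots,k$. It gives $z_j\le CP_j\le CP_k$. There is no jump at the times
$l=j+1,\dots,k$, so $z_l\le CB_nZ_{l-1}$, and hence $P_k\le(CB_n)^DP_j$. Therefore
\[
 \bar m-W-C\le m_k\le\bar m+C(1+\log B_n).
\]
By \eqref{caseb} and \eqref{entries}, $B_i|p^-_{k,i}|\le CP_k$ for every $i\ne D$. If
$D\le n$, the remaining entry satisfies
\[
 |p^-_{k,D}|=|p^-_{j,1}|\le CP_j\le C\min\{1,2^{\bar m-m_k}\}P_k.
\]
For a given $m_k$, there are thus at most $C(1+B_D\min\{1,2^{\bar m-m_k}\})$
messages. Summing over $m_k$ gives at most
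\[
 C(WB_D+1+\log B_n)\le C\Bigl(\Gamma_n+\frac{\Gamma_DL}{M^{D-1}}\Bigr)\le CM.
\]
Hence $N^*\le CM$, and $R^*\le F_D+C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
The nominal impulse response is unbounded, since its generating function has a pole
inside the unit disc. The proof of Lemma~\ref{lem:kappa} applies to
$(a^*,\pi^\circ)$, so $d$ is finite. As $E\uparrow1$, we have $\rho\to1$, and thus
$\kappa_t\to\kappa_t^\circ$ for each $t$. Theorem~\ref{th:main} then applies with
$D=d$ and a fixed $\theta$, and $F_d=\frac1d\log L+O(1)$.

For fixed $t$, signs, and $\pi^\circ$, the number $Q_t$ is a polynomial in $\alpha$
that equals $1$ at $\alpha=0$. Its zero set has measure zero, and there are countably
many such polynomials.
\end{proof}

\section{Tightness of the Limitations}\label{sec:sharp}
When $d=1$, almost all symbols are spent on describing jumps. A more careful
quantization of the jumps then matches Lemma~\ref{lem:count}.

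\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Put $\lambda_0:=(|a_1^*|+1)/(|a_1^*|-1)$. We must show that
\[
 N^*=(1+o(1))\,\frac{2}{\ln\lambda_0}\,\ln\frac1{1-E}.
\]
For the lower bound, use the doubled form of Lemma~\ref{lem:count} with $D=1$. We
have $T=O(1-E)$ and $1+2/|\kappa_1|=(|\alpha_1|+1)/(|\alpha_1|-1)\to\lambda_0$.

For the upper bound, fix $\lambda\in(1,\lambda_0)$. There is $\theta\in(0,1/2)$ such
that, for all $E$ close to $1$,
\[
 |\alpha_1|\frac{\lambda-1}{\lambda+1}\le1-2\theta.
\]
We use the reserve, the estimator, and the initial step of Section~\ref{sec:upper}.
We maintain
\begin{equation}\label{inv2}
 P_k\ge\delta S_k,\qquad |e_k|\le(1-\theta)P_k,\qquad |p_k|_\infty\le P_k,
\end{equation}
and we ensure that the controller knows $P_k$ to within a factor of $2\lambda$. These
properties hold at $k=0$. If they hold at time $k-1$, then \eqref{reserve} and
\eqref{error} give
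\[
 \theta P_{k-1}+z_k+\delta S_k\le P_k\le z_k+4P_{k-1},\qquad
 |p_k^--z_k\unit|_\infty\le2P_{k-1}.
\]
Put $K:=2n2^n\Gamma_n/\theta$, and consider two cases.

(a) If $z_k\le KP_{k-1}$, we make a correction, which restores all the properties.
Here $\theta\le P_k/P_{k-1}\le K+4$ and $|p_k^-|_\infty\le(K+2)P_k/\theta$. The number
of messages is therefore bounded independently of $\epsilon_1,\dots,\epsilon_n$.

(b) If $z_k>KP_{k-1}$, then $\delta S_k/2\le z_k\le S_k$. Cover this range by
$\lceil\ln(2/\delta)/\ln\lambda\rceil$ intervals of the form $[t,\lambda t]$. The
encoder sends $\xi_k$ and the interval that contains $z_k$. The controller subtracts
$\hat z:=2\lambda t/(\lambda+1)$ from $\hat x^-_{k,1}$. Since
$|z_k-\hat z|\le z_k(\lambda-1)/(\lambda+1)$,
\[
 |e_k|\le(1-2\theta)z_k+2nB_nP_{k-1}\le(1-\theta)z_k,\qquad
 |p_k|_\infty\le(1-2\theta)z_k+2P_{k-1}\le z_k.
\]
As $z_k\le P_k\le2z_k$, we obtain \eqref{inv2} and $P_k\in[t,2\lambda t]$.

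Using disjoint symbols for the two cases gives
$N^*\le2\ln(2/\delta)/\ln\lambda+O(1)$, where $\delta\ge(1-E)/(2n)$. Let
$E\uparrow1$, and then let $\lambda\uparrow\lambda_0$.
\end{proof}

\section{Minimum Data Rate: Variable Data Rate Case}\label{sec:scalar}
For scalar plants, the optimum over all causal schemes can be computed exactly. We
allow alphabet sizes $N_0,N_1,\dots$ that are fixed in advance, with average rate
$\limsup_k\frac1k\sum_{j<k}\log N_j$. The function $v$ is that of
Section~\ref{sec:interval}. For $n=1$, it is the expansion rate found in \cite{OI}.

\begin{thm}\label{th:scalar}
Let $n=1$ and $|a_1^*|>\epsilon_1>0$. The least value of $\sup|y_k|$ over all causal
schemes is $Y\prod_{j<k}v(N_j)$, and one scheme attains it for all $k$. In
particular, $N^*=\min\{N:v(N)<1\}$. If also $\epsilon_1<1\le|a_1^*|+\epsilon_1$, the
infimum of the average rates of stabilizing causal schemes is
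\begin{equation}\label{average}
 \inf_{v(N)\ge1>v(N')}\
 \frac{\log v(N)\,\log N'-\log v(N')\,\log N}{\log v(N)-\log v(N')}.
\end{equation}
\end{thm}

Formula \eqref{average} is the exact value in the gap between the necessary and the
sufficient average rates in \cite[Example~3]{OI}. The proof needs an expansion bound
for cells of arbitrary shape.

\begin{lem}\label{lem:cover}
Let $n=1$ and $|a_1^*|>\epsilon_1>0$. If a bounded set $\calS\subset\R$ is the union
of sets $\calC_1,\dots,\calC_N$, then
$\max_s\mu(\calA_1\calC_s)\ge v(N)\mu(\calS)$.
\end{lem}

\begin{proof}
Write $a:=|a_1^*|$ and $\epsilon:=\epsilon_1$. By reflection, we may take $a_1^*>0$.
Let $\calC_1^+,\dots,\calC_m^+$ be the nonempty sets among the
$\calC_s\cap(0,\infty)$, ordered so that their suprema $t_l$ are nondecreasing. Put
$M_l:=\mu(\calC_1^+\cup\dots\cup\calC_l^+)\le t_l$ and $M_0:=0$.

The set $\calA_1\calC_l^+$ contains $(a-\epsilon)\calC_l^+$ and the open interval from
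$(a-\epsilon)t_l$ to $(a+\epsilon)t_l$. Therefore
\[
 \mu(\calA_1\calC_l^+)\ge(a-\epsilon)(M_l-M_{l-1})+2\epsilon M_l
 =(a+\epsilon)(M_l-rM_{l-1}).
\]
It follows that $(a+\epsilon)M_m\le\sum_lr^{m-l}\mu(\calA_1\calC_l^+)$. The same bound
holds on the negative half-line.

Add the two bounds. The images of the positive and the negative parts of a cell lie
on opposite sides of the origin. Each cell therefore contributes at most
$\max_s\mu(\calA_1\calC_s)$ times the larger of its at most two powers of $r$. Each
exponent is used by at most two cells. Hence
\[
 (a+\epsilon)\mu(\calS)\le\max_s\mu(\calA_1\calC_s)\sum_{l=0}^{N-1}r^{\lfloor l/2\rfloor}.
\]
Since $1-r=2\epsilon/(a+\epsilon)$, the last sum equals $(a+\epsilon)/v(N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:scalar}]
Let $\calS_k$ be the set of values of $y_k$ compatible with given symbols
$s_0,\dots,s_{k-1}$. It is the union of the sets $\calC_s$ of values that are also
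compatible with $s_k=s$. After the symbol $s$, we have
$\calS_{k+1}=\calA_1\calC_s+u_k$. By Lemma~\ref{lem:cover}, some symbol sequence gives
$\mu(\calS_k)\ge2Y\prod_{j<k}v(N_j)$, which proves the lower bound. It is attained by
the interval scheme that uses the optimal quantizer with $N_k$ cells at time $k$.

Stabilization is thus possible exactly when $\sum_{j<k}\log v(N_j)\to-\infty$. Let
$R_0$ denote \eqref{average}. Each fraction in \eqref{average} is the mean of
$\log N$ under the distribution on $\{N,N'\}$ for which $\log v$ has mean zero.
Periodic schedules that use $N'$ slightly more often are stabilizing. Hence the
infimum of the average rates is at most $R_0$.

Conversely, for a stabilizing schedule and large $k$, the empirical distribution of
$N_0,\dots,N_{k-1}$ gives $\log v$ a negative mean. It is therefore a mixture of such
zero-mean distributions and of point masses at values $N'$ with $v(N')<1$. Since
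$v(1)=|a_1^*|+\epsilon_1\ge1$, the pair $(1,N')$ shows that $\log N'\ge R_0$. Each
component of the mixture thus has mean rate at least $R_0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For nondegenerate autoregressive plants with time-varying interval coefficients, we
have determined the minimum fixed data rate over all causal schemes up to an additive
constant. Near the critical uncertainty, the rate is governed by the number of steps
for which the controller can work without knowing the scale of its reserve. We have
also obtained the exact contraction condition for interval schemes in every order,
and the exact fixed and average rates for unstable scalar plants.

Several questions remain. These include the degenerate case in which some $\kappa_t$
vanishes, the constant term in Corollary~\ref{cor:law} for $d\ge2$, and variable
rates for plants of higher order.

\section*{Correction to Theorem~\ref{th:interval}}
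The last sentence of Theorem~\ref{th:interval} is stated more broadly than it is
proved. The final paragraph of its proof also contains an invalid inequality,
$\Lambda_0/(\Lambda_0+2E)\le\{\Lambda_0/(\Lambda_0+E)\}^2$. That sentence and that
paragraph should be replaced by the following.

\medskip\noindent\textbf{Statement.}
Let $\Lambda>E$. For even $N$, the condition $v(N)<1$ is equivalent to
\eqref{newbound}. For odd $N$, it implies \eqref{newbound} provided that
$|a_i^*|\ge\epsilon_i$ for all $i$.

\medskip\noindent\textbf{Proof.}
For even $N$, we have $v(N)=E/(1-r^{N/2})$, and this is less than $1$ exactly when
\eqref{newbound} holds. If $|a_i^*|\ge\epsilon_i$ for all $i$, then
$\Lambda_0=\Lambda$ and
\[
 r=\frac{\Lambda^2-E^2}{(\Lambda+E)^2}\le\Bigl(\frac{\Lambda}{\Lambda+E}\Bigr)^2.
\]
Hence $v(N)\ge E/(1-r^{N/2})$ for odd $N$ as well. \qed

\medskip
The comparison of \eqref{newbound} with \eqref{OIbound} that follows
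Theorem~\ref{th:interval} applies in these two cases. The exact criterion $v(N)<1$,
the bound \eqref{simpleupper}, and all other results are unaffected.
\end{document}
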